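# Adversarially Robust Submodular Maximization under Knapsack Constraints via Equal Contributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Avdiukhin, Mitrović, Yaroslavtsev and Zhou on adversarially robust monotone submodular maximization. For one knapsack with budget $K$, a deterministic one-pass algorithm stores at most $2K+4m$ elements, and a constant-factor approximation can be recovered from them after any $m$ removals. For $d$ knapsacks, the same number of elements gives an $\Omega(1/d)$-approximation. The summary size is optimal up to a constant factor, whereas the original bound had additional logarithmic factors.

The algorithm copies each stored element into several buckets, so that its total marginal gain is close to a common quota. The analysis consists of two averaging arguments and a geometric series, and needs no estimate of the optimum. We also recover the two-round distributed version of the theorem.

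## 1 Introduction

Many selection tasks, such as summarizing a corpus or recommending products, ask to maximize a monotone submodular function within a budget. When the input is too large to store, one keeps a small summary and optimizes over it. Such summaries are known both in the streaming setting [BMKK14, HKY17, YXC18] and in the distributed setting [KMVV15, LV19].

This paper concerns summaries that remain useful after some of their elements are withdrawn. A user may, for instance, inspect the proposed items and then dismiss the best ones, so the removals can depend on the summary. Avdiukhin, Mitrović, Yaroslavtsev and Zhou [AMYZ19] showed that summaries of nearly linear size withstand such removals under knapsack constraints. We prove their theorem by a different and much shorter argument.

### 1.1 Adversarially Robust Monotone Submodular Maximization

Let $V$ be a set of $n$ elements, and let $f\colon 2^V\to\mathbb R^{\ge0}$ be given by a value oracle. Write $f(e)=f(\{e\})$ and $f(e\mid X)=f(X\cup\{e\})-f(X)$. We assume that $f$ is *monotone* and *submodular*, that is, $f(e\mid X)\ge f(e\mid Y)\ge0$ whenever $X\subseteq Y$.

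There are $d$ additive cost functions $c_1,\dots,c_d$. As in [AMYZ19], they are scaled so that each element has cost at least $1$ in every knapsack and all budgets equal $K\ge1$. A set $X$ is *feasible* if $c_a(X)\le K$ for all $a$. In particular, a feasible set has at most $\lfloor K\rfloor$ elements. For $d=1$ we write $c=c_1$. Let $\mathrm{opt}(U)$ be the largest value of a feasible subset of $U$.

**Problem 1.1 (ARMSM$(m,K)$).** Compute a small summary $S\subseteq V$ with the following property. For every $E\subseteq V$ with $|E|\le m$, one can find a feasible $Z\subseteq S\setminus E$ with $f(Z)\ge\alpha\cdot\mathrm{opt}(V\setminus E)$. We call $\alpha$ the approximation factor.

We may assume $f(\emptyset)=0$, since an $\alpha$-approximation for $f-f(\emptyset)$ is also one for $f$. Then $f$ is subadditive: $f(X\cup Y)\le f(X)+f(Y)$. We also assume that every singleton is feasible and has positive value. Other elements never help and can be dropped on arrival.

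### 1.2 Our Theoretical Results

Throughout, $\gamma=1-1/\mathrm e$.

**Streaming algorithms.** Here the elements and their costs arrive once, in arbitrary order, and $E$ is revealed at the end. The main results of [AMYZ19] are summaries of size $\tilde O(K+m)$ with a constant factor for one knapsack and factor $\Omega(1/d)$ for $d$ knapsacks. We prove them in the following stronger form.

**Theorem 1.2 (One knapsack).** *There is a deterministic one-pass algorithm for ARMSM$(m,K)$ under one knapsack constraint with summary size at most $2K+4m$ and approximation factor $\gamma/25$ (Theorem 3.3).*

**Theorem 1.3 ($d$ knapsacks).** *There is a deterministic one-pass algorithm for ARMSM$(m,K)$ under $d$ knapsack constraints with summary size at most $2K+4m$ and approximation factor $\gamma/(25(2d-1))$ (Theorem 3.4).*

Both algorithms run in polynomial time and use $O(K+m)$ words during the stream. As observed in [AMYZ19], a constant factor requires $\Omega(K+m)$ elements. If the removed elements are instead known to have total cost at most $M$, one can take $m=\lfloor M\rfloor$.

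**Distributed algorithms.** The distributed theorem of [AMYZ19] uses two rounds and $\tilde O((K+m)\sqrt n)$ words per machine. It also follows from our streaming algorithm.

**Theorem 1.4 (Distributed ARMSM).** *A summary with the guarantees of Theorem 1.3 can be computed in two rounds, with high probability using $\tilde O(\sqrt{n(K+m)})$ words per machine (Theorem 4.1).*

### 1.3 Previous Work

Buckets of greedily chosen elements were used for robustness under a cardinality constraint $k$ by Orlin et al. [OSU18] and Bogunovic et al. [BMSC17]. In streams, Mirzasoleiman et al. [MKK17] keep $m+1$ disjoint solutions, which takes on the order of $mk$ elements. Mitrović et al. [MBNTC17] reduced this to $\tilde O(k+m)$ using a logarithmic number of partitions, each with its own threshold and bucket size.

The closest work is [AMYZ19], which extends those partitions to knapsacks. It allocates buckets dynamically, prunes the output by a second run, and runs copies for many guesses of the optimum. Its analysis has three cases, one of which bounds the loss by induction over the partitions. Our proof needs none of these components.

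Better constants are known when $E$ is independent of the algorithm's random choices [KZK18, DFLNZ22, ZTG22]. To our understanding, the knapsack result of Cui et al. [CHH24] also concerns that weaker adversary. In that model, Zhang et al. [ZTG22] obtain linear-size summaries for matroids by sampling elements with probability inversely proportional to their marginal gain. This equalizes the expected contributions of the candidates, and our quota can be seen as a deterministic counterpart of their rule.

We use several other known ideas. Marginal density thresholds come from [BMKK14, HKY17, YXC18]. Placing one element in several candidate sets appears in non-robust streaming algorithms such as [FLNSZ22]. Raising a threshold and reprocessing the stored elements when memory fills is the doubling technique of Charikar et al. [CCFM97].

## 2 Techniques

Once $E$ is known, we run an offline algorithm on $S\setminus E$. The following result is used only to make that last step efficient.

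**Theorem 2.1 ([Svi04]).** *Given value oracle access to a monotone submodular function with $f(\emptyset)=0$ and one knapsack constraint, a polynomial-time algorithm* Offline *finds a feasible set whose value is at least $\gamma$ times the optimum.*

### 2.1 Robustness to the Removal of $m$ Items

When buckets are disjoint, some removals cause far more damage than others. The partitions of [MBNTC17, AMYZ19] control this by treating each scale of marginal gain separately.

We instead let buckets overlap and make all removals about equally damaging. There are about $K+m$ buckets, all with the same density threshold $\tau/K$. An element is stored only if its gains in the buckets where it meets this threshold add up to more than $\tau$. It is then copied into those buckets one at a time, stopping just before its total gain would exceed $\tau$. Thus an element with large gains gets few copies, and one with small gains gets many.

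This rule has two consequences. First, the average bucket has value $O(\tau)$ and a rejected element adds little to it, so any feasible set of rejected elements has value $O(\tau)$. Second, once about $K+2m$ elements are stored, the survivors of any $m$ removals contain a feasible set of value $\tau/2$. At that point we can afford to double $\tau$ and continue.

## 3 Streaming Algorithms

### 3.1 Single Knapsack Constraint

Set
$$T=\lfloor K\rfloor+m,\qquad N=T+m.$$
The subroutine Filter uses $T$ buckets and stores at most $N$ elements. Its buckets have no capacity limit.

**Algorithm 1: Filter$(\tau)$, for $\tau>0$.**

1. Set $A\leftarrow\emptyset$ and $B_1,\dots,B_T\leftarrow\emptyset$.
2. While $|A|<N$ and the input is not exhausted, read the next element $e$ and do the following.
   - For each $j$, set $g_j(e)\leftarrow f(e\mid B_j)$ if $f(e\mid B_j)\ge\tau c(e)/K$, and $g_j(e)\leftarrow0$ otherwise.
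   - If $\sum_{j=1}^T g_j(e)\le\tau$, *reject* $e$.
   - Otherwise, let $t(e)$ be the least $t$ with $\sum_{j\le t}g_j(e)>\tau$. Add $e$ to $A$, and to every $B_j$ with $j<t(e)$ and $g_j(e)>0$.
3. Return $A$.

An element may be stored in $A$ without entering any bucket. The two consequences described in Section 2.1 are as follows.

**Lemma 3.1.** *If $X$ is a feasible set of elements rejected in one run of* Filter$(\tau)$, *then $f(X)\le3\tau$.*

**Lemma 3.2.** *If* Filter$(\tau)$ *returns $A$ with $|A|=N$, then $\mathrm{opt}(A\setminus E)\ge\tau/2$ for every $E$ with $|E|\le m$.*

The full algorithm restarts Filter with a larger threshold whenever it fills.

**Algorithm 2: Summary.**

1. Let $P$ be the first $N$ elements of the stream. If there are fewer, return them all. Set $\tau\leftarrow0$.
2. Repeat the following *phase*.
   - Set $\tau\leftarrow\max\{2\tau,\ \min_{e\in P}f(e)\}$.
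   - Run Filter$(\tau)$ on $P$ followed by the unread part of the stream, and let $A$ be its output.
   - If $|A|<N$, return $S=P\cup A$. Otherwise set $P\leftarrow A$.

Appendix A proves the two lemmas and deduces the following theorem.

**Theorem 3.3.** Summary *makes one pass, runs in polynomial time, and can be implemented in $O(K+m)$ words. Its output satisfies $|S|\le2K+4m$ and*
$$\mathrm{opt}(V\setminus E)\le25\cdot\mathrm{opt}(S\setminus E)\qquad\text{for every }E\text{ with }|E|\le m.$$
*Hence running* Offline *on $S\setminus E$ gives a $\gamma/25$-approximation.*

### 3.2 $d$ Knapsack Constraints

Following [YXC18, AMYZ19], we charge each element its largest cost, $c(e)=\max_a c_a(e)$. We then run Summary and Offline unchanged for the single constraint $c(Z)\le K$. The short reduction is in Appendix B.

**Theorem 3.4.** *The resulting summary $S$ has at most $2K+4m$ elements. For every $E$ with $|E|\le m$, the set $Z$ returned by* Offline *on $S\setminus E$ satisfies all $d$ constraints, and*
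$$f(Z)\ge\frac{\gamma}{25(2d-1)}\,\mathrm{opt}(V\setminus E).$$

## 4 Distributed Algorithm

We use the sample-and-filter scheme of [KMVV15, LV19], in the same model as [AMYZ19]. In the first round, every machine receives its share of $V$ and a common random sample. In the second, a central machine processes the sample and the elements forwarded to it.

Let
$$\ell=\lceil\log_2T\rceil,\qquad L=N(\ell+1)+\lceil8\ln n\rceil.$$
We assume $L<n$, since otherwise one machine can hold $V$. Let $\prec$ order $V$ by non-increasing $f(e)$, with ties broken by identifier. We say that a state of Summary *admits* $e$ unless reading $e$ next would cause its immediate rejection. Costs are as in Section 3.2.

**Algorithm 3: Two-round Summary.**

1. *Round 1.* Split $V$ evenly among $\lceil\sqrt{n/L}\rceil$ machines. Form $F$ by sampling each element independently with probability $p=\sqrt{L/n}$, and give $F$ to all machines, including the central one. Each machine forwards to the central machine its elements of
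$$R=\{e\in V:\ \text{after reading }\{x\in F:x\prec e\}\text{ in the order }\prec,\ \text{Summary admits }e\}.$$
2. *Round 2.* The central machine runs Summary on $F$ in the order $\prec$, followed by $R\setminus F$.

**Theorem 4.1.** *The output of Algorithm 3 always has the guarantees of Theorem 3.4. With probability at least $1-2/n^2$, every machine uses $O(\sqrt{nL})$ words.*

Theorem 3.4 holds for every stream order, and each machine's share of $V$ has $O(\sqrt{nL})$ elements. So Theorem 4.1 follows from the next two lemmas, which are proved in Appendix C.

**Lemma 4.2.** *The output of Algorithm 3 equals the output of* Summary *on some ordering of $V$.*

**Lemma 4.3.** *With probability at least $1-2/n^2$, both $|F|$ and $|R|$ are at most $2\sqrt{nL}$.*

## 5 Conclusion

Giving every stored element the same quota of marginal gain reduces adversarial robustness to counting survivors. This yields the streaming and distributed theorems of [AMYZ19] with a summary of optimal order. We have not optimized the constant $25$, and it would be interesting to determine the best factor attainable with $O(K+m)$ elements.

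## A Missing Proofs from Section 3.1

Fix a run of Filter$(\tau)$. Below, $B_j$ denotes the final content of bucket $j$, while $g_j(e)$ is the number computed when $e$ was read. The *contribution* of $e\in A$ is
$$w(e)=\sum_{j:\,e\in B_j}g_j(e)=\sum_{j<t(e)}g_j(e).$$
Submodularity gives $g_j(e)\le f(e)$ for every $j$. By the choice of $t(e)$,
$$\tau-f(e)<w(e)\le\tau. \tag{1}$$

**Proof of Lemma 3.1.** The value of a bucket is the sum of the gains of its elements at insertion. By (1),
$$\sum_{j=1}^T f(B_j)=\sum_{e\in A}w(e)\le N\tau.$$
When an element $e$ was read, its marginal gain to bucket $j$ was at most $g_j(e)+\tau c(e)/K$, and this gain can only have decreased since. So every rejected $e$ satisfies
$$\sum_{j=1}^T f(e\mid B_j)\le\tau+T\tau\,\frac{c(e)}K.$$
By monotonicity and submodularity, $f(X)\le f(B_j)+\sum_{e\in X}f(e\mid B_j)$ for each $j$. Summing over $j$ gives
$$T f(X)\le N\tau+|X|\tau+T\tau\,\frac{c(X)}K\le(N+\lfloor K\rfloor+T)\,\tau=3T\tau.\qquad\square$$

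**Proof of Lemma 3.2.** Singletons are feasible, so we may assume $f(e)<\tau/2$ for all $e\in A\setminus E$. There are at least $N-m=T$ such elements, and by (1) each contributes more than $\tau/2$. Averaging over the $T$ buckets, we find $j$ with
$$\sum_{e\in B_j\setminus E}g_j(e)>\tau/2.$$
Each term is less than $\tau/2$. Taking terms until their sum first reaches $\tau/2$ therefore gives a set $Z\subseteq B_j\setminus E$ with
$$\tau/2\le\sum_{e\in Z}g_j(e)\le\tau.$$
Every $e\in B_j$ has $c(e)\le Kg_j(e)/\tau$, so $c(Z)\le K$. Now add the elements of $Z$ in order of arrival. Each is added to a subset of what bucket $j$ contained when it arrived. By submodularity, $f(Z)\ge\sum_{e\in Z}g_j(e)\ge\tau/2$. $\square$

**Proof of Theorem 3.3.** If $n<N$, then $S=V$ and there is nothing to prove. Otherwise $|S|\le2N\le2K+4m$.

*Approximation.* Let $\tau$ and $P$ be those of the last phase, and fix $E$ with $|E|\le m$. We claim that
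$$\mathrm{opt}(S\setminus E)\ge\mathrm{opt}(P\setminus E)\ge\tau/4. \tag{2}$$
If $\tau=\min_{e\in P}f(e)$, any element of the nonempty set $P\setminus E$ shows this. Otherwise $P$ is an $N$-element output of Filter$(\tau/2)$, and Lemma 3.2 applies.

Let $O$ be an optimal feasible subset of $V\setminus E$. Every element of $O\setminus S$ was rejected in some phase, and the threshold at least doubles between phases. Split $O\setminus S$ by phase and apply Lemma 3.1 to each part. By subadditivity,
$$f(O\setminus S)\le3\left(\tau+\frac\tau2+\frac\tau4+\cdots\right)=6\tau.$$
Since $O\cap S$ is a feasible subset of $S\setminus E$, inequality (2) gives
$$f(O)\le f(O\cap S)+6\tau\le25\cdot\mathrm{opt}(S\setminus E).$$

*Time.* An element with $Tf(e)\le\tau$ is always rejected. A non-final phase that reads no new element leaves $P$ unchanged. After $\lceil\log_2T\rceil$ consecutive such phases, the next threshold is at least $T\min_{e\in P}f(e)$. That next phase rejects an element of $P$, so it either reads a new element or is the last. Hence there are $O(n\log(2T))$ phases, each taking polynomial time.

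*Space.* It suffices to store $\tau$, the lists $P$ and $A$ with their costs, and $t(e)$ for $e\in A$. To rebuild the current bucket $j$, scan $A$ in order of arrival. Include $e$ if $j<t(e)$ and $e$ passes the density test against the set built so far. A new element can thus be processed one bucket at a time, keeping a running sum of its gains, in $O(N)$ words. $\square$

## B Missing Proofs from Section 3.2

**Proof of Theorem 3.4.** The size bound comes from Theorem 3.3, and $c(Z)\le K$ implies all $d$ constraints.

Let $O\subseteq V\setminus E$ be optimal for the $d$ constraints. Then $c(O)\le\sum_a c_a(O)\le dK$, and $c(e)\le K$ for all $e\in O$. We use a standard packing argument, which also appears in [AMYZ19]. Start with the partition of $O$ into singletons, and keep merging two parts whose combined $c$-cost is at most $K$. At the end, any two parts together cost more than $K$. At most $2d-1$ parts remain, since $d$ disjoint pairs would cost more than $dK$.

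By subadditivity, some part has value at least $f(O)/(2d-1)$. This part avoids $E$ and is feasible for the single knapsack $c$. Theorem 3.3 for that knapsack gives the stated bound. $\square$

## C Missing Proofs from Section 4

**Proof of Lemma 4.2.** Consider the stream consisting of $F\cup(V\setminus R)$ in the order $\prec$, followed by $R\setminus F$. We claim that just before an element $e$ of the first part is read, Summary is in the state reached by reading only $\{x\in F:x\prec e\}$.

This follows by induction along the stream. If $e\in F$, both runs read $e$ from the same state. If $e\notin F$, then $e\notin R$, so $e$ is rejected immediately and the state does not change.

Thus the state after the first part equals the state after reading $F$ alone. From there, the run coincides with that of the central machine. $\square$

**Proof of Lemma 4.3.** We first show that $|R\cap F|\le L$ always holds. The set $R\cap F$ consists of the elements admitted when Summary reads $F$ in the order $\prec$. In this run, the first threshold is at least the value of every element after the first $N$. From phase $\ell+1$ onward, every newly read $e$ therefore has $Tf(e)\le\tau$ and is rejected. The initialization and each of the first $\ell$ phases admit at most $N$ elements, so $|R\cap F|\le N(\ell+1)\le L$.

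Next we use the sampling argument of [KKT95]. Reveal the sampling coins in the order $\prec$. Whether $e\in R$ is determined before the coin of $e$ is revealed. Hence the coins of the successive elements of $R$, extended by fresh coins if necessary, are independent trials with success probability $p$.

Let $r=\lceil2L/p\rceil=\lceil2\sqrt{nL}\rceil$. If $|R|\ge r$, then the first $r$ trials have at most $L$ successes, while their expected number is at least $2L$. By the Chernoff bound, this has probability at most $\exp(-L/4)$.

Finally, $|F|$ has mean $\sqrt{nL}\ge L$, so it exceeds $2\sqrt{nL}$ with probability at most $\exp(-L/3)$. Since $L\ge8\ln n$, the two failure probabilities sum to at most $2/n^2$. $\square$
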